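\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\mb}{\boldsymbol}
\newcommand{\mc}{\mathcal}
\newcommand{\mf}{\mathfrak}
\newcommand{\ten}[1]{\boldsymbol{\mathcal{#1}}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{No Deal: Restricted Isometries Do Not Make\\ Tensor Recovery Tractable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sparse vector or a low-rank matrix can be recovered in polynomial time from any measurements with the restricted isometry property. For $K$-way tensors of length $n$ and Tucker rank $r$, this property is available with $O(r^K+nr)$ measurements, but no efficient algorithm is known to succeed on the strength of it. We prove that none exists for any $K\ge3$, unless the randomized exponential time hypothesis fails. The data in our instances are exact, the isometry constant is arbitrarily small, and the algorithm is only asked for a constant correlation with the tensor.

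The obstruction is the presence of more than one structure. Recovery under restricted isometry is tractable when one unfolding has low rank, and we show that it is intractable for two. It is also intractable for rank-one matrices with few nonzero rows and columns. The proof hides a satisfying assignment in a subspace over a finite field. Invariance under the Fourier transform then supplies exact measurements of the hidden object without revealing it.
\end{abstract}

\section{Introduction}

In compressed sensing, one condition on the measurements settles both identifiability and computation. If a linear map nearly preserves the lengths of sparse vectors, then $\ell^1$ minimization inverts it on sparse vectors \cite{CT05}. The same is true of block-sparse vectors \cite{EM09} and low-rank matrices \cite{RFP10}, with the appropriate norms. Once this \emph{restricted isometry property} (RIP) has been checked for a sensing device, an efficient decoder comes with it.

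Many objects have several such structures at once. A $K$-way tensor $\ten X\in\R^{n\times\cdots\times n}$ has \emph{Tucker rank} at most $r$ if each unfolding $\ten X_{(i)}\in\R^{n\times n^{K-1}}$ has rank at most $r$. We write $\mf T_r$ for this set. Mu, Huang, Wright and Goldfarb \cite{MHWG14} showed that $O(r^K+nr)$ Gaussian measurements determine an element of $\mf T_r$, whereas the sum of the nuclear norms of the unfoldings needs $\Omega(rn^{K-1})$. Their square norm narrows the gap by using a single, better balanced unfolding. Oymak et al.\ \cite{OJFEH15} had found a similar gap for matrices that are both sparse and low-rank. The paper \cite{MHWG14} closes by asking for a general tractable method that uses several structures jointly, with nearly the minimal number of measurements.

The classical theory suggests a plan: prove the RIP for the joint model, and then find an algorithm that needs nothing else. The first step has been carried out. Rauhut, Schneider and Stojanac \cite{RSS17} proved that $O(r^K+nr)$ subgaussian measurements give the RIP on $\mf T_r$, and structured operators have since been treated \cite{INPR21}. The second step has not. The convergence theorem for iterative hard thresholding in \cite{RSS17} needs an extra assumption on the accuracy of each truncation. Foucart, Gribonval, Jacques and Rauhut \cite{FGJR20} met the same difficulty for sparse low-rank matrices. There, the RIP gives an optimal but impractical decoder, and the practical ones need many more measurements.

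We show that the second step is impossible under a standard worst-case hypothesis. For every $K\ge3$ and $\delta>0$, no polynomial-time algorithm recovers tensors in $\mf T_r$ from exact measurements with isometry constant $\delta$, unless the randomized exponential time hypothesis fails. This covers all algorithms, convex or not. Section~\ref{sec:results} states this result and its analogue for sparse rank-one matrices, and shows that two structures already cause the failure.

Earlier hardness results leave this question open. Best low-rank approximation of tensors is NP-hard \cite{HL13}. Under the exponential time hypothesis, dense subgraphs are hard even to approximate \cite{Man17}. Such results obstruct the projection steps of particular algorithms, such as those in \cite{HIS15}, but they produce no measurement operator. There are conditional lower bounds for noisy tensor completion \cite{BM16,BBTV24}, but entry sampling does not have the RIP on $\mf T_r$. For Gaussian measurements there are lower bounds against low-degree polynomials \cite{LZ24}. Finally, \emph{certifying} the RIP is hard already for sparse vectors \cite{BDMS13}, where decoding is easy, so it is a different problem from ours.

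The main obstacle is that a reduction must write down exact measurements of a tensor that it does not know. These measurements must also be rich enough to preserve the distance from that tensor to every competitor. We use the fact that the indicator of $W\times W^\perp$ is fixed by one and the same Fourier transform for \emph{every} subspace $W$ of a finite vector space. This gives exact linear equations that can be written without knowing $W$. In Section~\ref{sec:hide}, we encode a formula in a bipartite graph that contains exactly one square block of this form. In Section~\ref{sec:dense}, we prove that every block of comparable size is almost empty outside that one. In Section~\ref{sec:isometry}, we deduce that the Fourier equations form a restricted isometry.

Our operators are chosen by the reduction, and the rank in our instances is a small power of $n$. We do not determine the complexity of recovery from Gaussian measurements.

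\section{Lower Bounds for Recovery under Restricted Isometry}\label{sec:results}

\begin{definition}
A linear map $\mc G$ is a \emph{$\delta$-isometry} on a cone $\mf M$ if
\[
(1-\delta)\|\ten X\|_F^2\;\le\;\|\mc G[\ten X]\|_2^2\;\le\;(1+\delta)\|\ten X\|_F^2\qquad\text{for all }\ten X\in\mf M.
\]
\end{definition}

If $\mc G$ is a $\delta$-isometry on $\mf T_{2r}$ with $\delta<1$, then $\mb z=\mc G[\ten X_0]$ determines each $\ten X_0\in\mf T_r$, and does so stably. What remains is the cost of finding $\ten X_0$.

An algorithm receives $\mc G$ and $\mb z$ as explicit arrays of rational numbers. We say that it \emph{$\eta$-recovers} $\ten X_0\neq\mb0$ if, with probability at least $2/3$, it returns some $\widehat{\ten X}\ne\mb0$ with
\begin{equation}\label{eq:corr}
\langle\widehat{\ten X},\ten X_0\rangle\;\ge\;\eta\,\|\widehat{\ten X}\|_F\|\ten X_0\|_F.
\end{equation}
The output need not have low rank. We call a randomized algorithm \emph{fast} if it runs in time $S^{(\log\log S)^{1/3}}$ on inputs of sufficiently large length $S$. Every polynomial-time algorithm is fast.

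The \emph{randomized exponential time hypothesis} (ETH) \cite{IPZ01} asserts that, for some $c_0>0$, no bounded-error algorithm decides 3-SAT on $\nu$ variables in time $O(2^{c_0\nu})$.

\begin{theorem}\label{thm:tensor}
Assume randomized ETH. Fix integers $K\ge3$, $L\ge2$, $c\ge2$ and numbers $\delta,\eta\in(0,1)$. There is a constant $C=C(K,L,\delta)$ such that no fast algorithm $\eta$-recovers $\ten X_0$ from $(\mc G,\mc G[\ten X_0])$ on all instances in which
\begin{enumerate}
\item $\ten X_0\in\mf T_r$ is a nonzero $K$-way tensor of length $n=r^c$;
\item $\mc G$ is a $\delta$-isometry on $\mf T_{Lr}$;
\item $\mc G$ has $m\le C(r^K+nr)$ rows.
\end{enumerate}
\end{theorem}

The number of measurements is thus of the order of the dimension of $\mf T_r$. Poor conditioning plays no role: in our instances, the nonzero singular values of each unfolding of $\ten X_0$ are all equal. In particular, no regularizer that can be minimized over affine spaces in polynomial time has a recovery guarantee based on the tensor RIP alone. This holds even if the regularizer may depend on $\mc G$ and $\mb z$.

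Let $\mf S_{s,\rho}$ be the set of $n\times n$ matrices of rank at most $\rho$ that have at most $s$ nonzero rows and at most $s$ nonzero columns.

\begin{theorem}\label{thm:matrix}
Assume randomized ETH, and fix $L,c,\delta,\eta$ as above. There is a constant $C=C(L,\delta)$ such that no fast algorithm $\eta$-recovers $\mb X_0$ from $(\mc G,\mc G[\mb X_0])$ on all instances in which $n=s^c$, $\mb X_0\in\mf S_{s,1}$ is nonzero, and $\mc G$ is a $\delta$-isometry on $\mf S_{Ls,L}$ with $m\le Cs\log n$ rows.
\end{theorem}

\subsection*{One structure versus two}

Suppose that $\delta<1/10$ and that $\mc G$ is a $\delta$-isometry on all tensors with $\rank(\ten X_{(1)})\le5r$. Then minimizing $\|\ten X_{(1)}\|_*$ recovers every $\ten X_0\in\mf T_r$ \cite{RFP10}. Similarly, a good enough isometry on matrices with few nonzero rows can be inverted by minimizing the sum of the row norms \cite{EM09}. Neither statement has an analogue for the intersection of two such models.

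\begin{theorem}\label{thm:two}
If the bounds on $m$ are dropped, Theorem~\ref{thm:tensor} holds under the stronger promise that $\mc G$ is a $\delta$-isometry on
\begin{equation}\label{eq:twomodel}
\{\ten X\mid\rank(\ten X_{(1)})\le Lr,\ \rank(\ten X_{(2)})\le Lr\},
\end{equation}
and Theorem~\ref{thm:matrix} holds under the stronger promise that $\mc G$ is a $\delta$-isometry on $\mf S_{Ls,n}$.
\end{theorem}

The three theorems come from one reduction, which the next three sections describe. The proofs of the individual steps are in the appendices. Throughout, $q\ge5$ is a large fixed prime and $\F=\F_q$.

\section{Hiding a Formula in a Subspace}\label{sec:hide}

Our arrays will be indexed by a vector space over $\F$, so their size is exponential in its dimension. To contradict ETH, we must encode a formula with $M$ clauses in dimension $o(M)$. There is room for this because a permutation of $k$ coordinates carries about $k\log k$ bits, while its graph is a subspace of $\F^{2k}$. We pass through a version of Shamir's permuted kernel problem \cite{Sha89}.

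\begin{definition}
A \emph{permutation instance} of size $k$ consists of a matrix $\mb C\in\F^{\ell\times k}$ of rank $\ell$, a matrix $\mb Y$ over $\F$ with $k$ rows, and a partition of $[k]$ into \emph{batches}. A \emph{solution} is a permutation matrix $\mb P$ that preserves every batch and satisfies $\mb{CPY}=\mb0$.
\end{definition}

\begin{lemma}\label{lem:perm}
There is a randomized algorithm, running in time $2^{o(M)}$, that takes a 3-CNF formula with $M$ clauses and either aborts or returns a permutation instance of size $k=\Theta(M/(\log M)^{2/5})$. Any solution of the instance yields a satisfying assignment in polynomial time. If the formula has exactly one satisfying assignment, then with probability at least $2^{-o(M)}$ the algorithm returns an instance with exactly one solution.
\end{lemma}

Grouping the clauses and then guessing how often each label occurs is a device from the lower bound for subgraph isomorphism of Cygan et al.\ \cite{Cyg17}. Here we must also pack the constraints into $o(M)$ linear equations and keep the solution unique.

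Next we replace permutations by subspaces. Let $V=\F^{2d}$ with the standard dot product, and put $s=q^d$, so that $|V|=s^2$.

\begin{definition}\label{def:cubic}
A \emph{cubic incidence graph} is a set $E\subseteq V\times V$ of pairs $(v,\xi)$ defined by the equation $v\cdot\xi=0$ and any number of further polynomial equations of degree at most three. A subspace $W\subseteq V$ is \emph{admissible} if $\dim W=d$ and $W\times W^\perp\subseteq E$.
\end{definition}

We view $E$ as a bipartite graph. An admissible subspace gives a complete $s\times s$ block in it.

Given a permutation instance, take $d=4k$. Write $v=(a,a',a'',a''')$ and $\xi=(b,b',b'',b''')$ according to the decomposition
\[
V=\F^{2k}\times\F^{2k}\times\F^{3k-\ell}\times\F^{k+\ell}.
\]
Let $\sigma\in\F^{2k}$ consist of $k$ entries $+1$ followed by $k$ entries $-1$. Define two subspaces of $\F^k\times\F^k$ by
\[
J=\Big\{(h,y)\ \Big|\ \sum_{i\in I}h_i=\sum_{i\in I}y_i\text{ for each batch }I\Big\},\qquad
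J'=\mathrm{row}(\mb C)\times\mathrm{null}(\mb Y^T).
\]
Let $E$ be given by the equations
\begin{align}
&v\cdot\xi=0,\qquad b''=0,\qquad a'''=0,\label{eq:E1}\\
&a\cdot b=0,\qquad a'\cdot b=0,\label{eq:E2}\\
&\textstyle\sum_i\sigma_ia_i^2=0,\qquad\sum_i\sigma_ib_i^2=0,\qquad\sum_i\sigma_ia_i^3=0,\label{eq:E3}\\
&a\in J,\qquad a'\in J'.\label{eq:E4}
\end{align}
The role of \eqref{eq:E3} is to force the graph of a permutation. It is a variant of the classical fact that the largest linear spaces on a Fermat hypersurface come from pairings of the coordinates.

\begin{lemma}\label{lem:subspace}
The admissible subspaces of $E$ are in bijection with the solutions of the permutation instance, and the solution can be read from the subspace in polynomial time. Every vertex of $E$ has degree at most $s^{7/4}$.
\end{lemma}

\section{Can Another Block Be Dense?}\label{sec:dense}

Lemma~\ref{lem:subspace} only concerns blocks formed from subspaces. An isometry has to treat all supports, so we need to control arbitrary sets of rows and columns. Over a large field this follows automatically.

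\begin{theorem}\label{thm:dense}
For every $L\ge1$ and $\eps\in(0,1)$ there is $q_0$ such that the following holds for all primes $q\ge q_0$ and all $d\ge1$. Let $E$ be a cubic incidence graph with exactly one admissible subspace $W_0$, and put $\Lambda=W_0\times W_0^\perp$. Then
\begin{equation}\label{eq:sparse}
|(E\setminus\Lambda)\cap(A\times B)|\;\le\;\eps s^2\qquad\text{whenever }|A|,|B|\le Ls.
\end{equation}
\end{theorem}

It is essential that $q_0$ does not depend on $d$. The theorem rests on the following inverse result, which says that many orthogonal pairs can only be explained by a subspace of dimension exactly $d$.

\begin{lemma}\label{lem:inverse}
For every $L\ge1$ and $\eps\in(0,1)$ there are $\tau>0$ and $q_1$ such that the following holds for all primes $q\ge q_1$ and all $d\ge1$. Suppose that $A,B\subseteq V$ have size at most $Ls$, and that $v\cdot\xi=0$ for at least $\eps s^2$ pairs in $A\times B$. Then some subspace $W$ of dimension $d$ satisfies $|A\cap W|\ge\tau s$.
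\end{lemma}

Statements of this kind over $\F_2$ are known as approximate duality, and are tied to the Freiman--Ruzsa problem \cite{BZ11}. For large $q$ we give a short direct proof, whose last step is a packing argument in the style of Ruzsa \cite{Ruz99}.

Both size constraints are needed. The graph of Section~\ref{sec:hide} also contains blocks $W\times W^\perp$ with $\dim W<d$, which are easy to find and say nothing about the formula. They have the same number of entries as $\Lambda$, but at least $qs$ columns. It is the separate budgets for rows and columns that single out $\Lambda$.

\section{From a Dense Block to an Isometry}\label{sec:isometry}

In this section $L$ is an integer, $\eps\le1/2$, and $E$ and $\Lambda$ are as in Theorem~\ref{thm:dense}. We identify matrices indexed by $V\times V$ with vectors indexed by points $x=(v,\xi)$. The unknown matrix is
\[
\mb X_0=\frac1s\,\mb1_\Lambda\in\mf S_{s,1},\qquad\|\mb X_0\|_F=1.
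\]
Define the nondegenerate symmetric form $[x,x']=v\cdot\xi'+v'\cdot\xi$. With $\omega=e^{2\pi\mathrm i/q}$, set
\begin{equation}\label{eq:F}
\mb F(x,x')=\frac1{q-1}\sum_{\lambda\in\F\setminus\{0\}}\frac{\omega^{\lambda[x,x']}}{s^2}
=\frac1{s^2}\begin{cases}1&\text{if }[x,x']=0,\\-1/(q-1)&\text{otherwise.}\end{cases}
\end{equation}
Since $|V\times V|=s^4$, the symmetric matrix $\mb F$ is an average of unitary Fourier matrices. Hence $\|\mb F\|\le1$. Since $\Lambda$ is its own orthogonal complement under $[\cdot,\cdot]$, each of these matrices fixes $\mb X_0$. This is the self-duality of the Dirac comb \cite{DS89}.

Let $\mb\Pi$ be the coordinate projection onto $E$. The rational matrix $\mb I-\mb{\Pi F\Pi}$ is positive semidefinite and annihilates $\mb X_0$. Factor it as $\mb R^T\mb R$, and define
\begin{equation}\label{eq:A}
\mc A[\mb X]=\Big(\mb{RX},\ \frac1s\sum_{x\in E}\mb X(x)\Big).
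\end{equation}
Then $\mc A[\mb X_0]=(\mb0,1)$. Neither the operator nor the data requires knowledge of $\Lambda$.

\begin{lemma}\label{lem:matrix}
A rational $\mb R$ can be computed from $E$ in time polynomial in $s$. For every $\mb X$, with $\beta(\mb X)=s^{-1}\sum_{x\in E\setminus\Lambda}|\mb X(x)|$, we have
\begin{equation}\label{eq:defect}
\big|\,\|\mc A[\mb X]\|_2^2-\|\mb X\|_F^2\,\big|\;\le\;4\beta(\mb X)\|\mb X\|_F+2\beta(\mb X)^2.
\end{equation}
Consequently $\mc A$ is a $6\sqrt\eps$-isometry on matrices with at most $Ls$ nonzero rows and at most $Ls$ nonzero columns.
\end{lemma}

To pass to tensors, we turn the numbers of nonzero rows and columns into the ranks of two unfoldings. For each $x=(v,\xi)$, draw an independent uniformly random $s\times s$ signed permutation matrix $\mb U_x$. Let $\mb\phi_x$ be the matrix with rows and columns indexed by $V\times[s]$ whose $(v,\xi)$ block is $\mb U_x/\sqrt s$ and whose other blocks vanish. Define $\Phi[\mb X]$ to be the three-way tensor, with third mode indexed by $V\times V$, whose slice $x$ is $\mb X(x)\mb\phi_x$.

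We regard $\Phi[\mb X]$ as a $K$-way tensor of any length $n\ge s^4$, by fixing the other $K-3$ indices to $1$ and padding with zeros. The map $\Phi$ preserves the Frobenius norm, and it is rational when $d$ is even. The tensor $\ten X_0=\Phi[\mb X_0]$ lies in $\mf T_r$ for $r=s^2$. Indeed, each of its first three unfoldings has $s^2$ nonzero rows, which are orthogonal and of equal length. Put
\begin{equation}\label{eq:B}
\mc B[\ten Z]=\big(\ten Z-\Phi\Phi^*[\ten Z],\ \mc A[\Phi^*[\ten Z]]\big),\qquad\text{so that}\qquad\mc B[\ten X_0]=(\mb0,\mb0,1).
\end{equation}

\begin{lemma}\label{lem:tensor}
Suppose that all degrees in $E$ are at most $s^{7/4}$. With probability tending to one as $s\to\infty$, the map $\mc B$ is a $6\sqrt{2\eps}$-isometry on the set \eqref{eq:twomodel}, where $r=s^2$.
\end{lemma}

The operators $\mc A$ and $\mc B$ have many rows. A standard random projection removes the excess.

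\begin{lemma}\label{lem:compress}
Let $\mf M$ be $\mf T_{Lr}$ or $\mf S_{Ls,L}$, and let $D$ be $r^K+nr$ or $s\log n$, respectively. Let $\mc H$ be a $(\delta/10)$-isometry on $\mf M$. Let $\mb S$ have $m$ rows and independent uniform entries $\pm m^{-1/2}$. If $m\ge C'(K,L,\delta)D$, then $\mb S\mc H$ is a $\delta$-isometry on $\mf M$ with probability at least $9/10$.
\end{lemma}

Finally, a weak estimate is enough to expose the subspace.

\begin{lemma}\label{lem:round}
Suppose that $q\ge8/\eta^2$. Given $\widehat{\mb X}\ne\mb0$ with $\langle\widehat{\mb X},\mb X_0\rangle\ge\eta\|\widehat{\mb X}\|_F$, a polynomial-time algorithm returns a basis of $\Lambda$ with probability at least $(\eta^4/32)^{2d}$.
\end{lemma}

\begin{proof}[Proof of Theorems~\ref{thm:tensor}, \ref{thm:matrix} and \ref{thm:two}]
We use two known reductions. First, if 3-SAT with at most one satisfying assignment can be decided in randomized time $O(2^{\alpha\nu})$ for every $\alpha>0$, then so can 3-SAT \cite{CIKP08}. Second, for each $\alpha>0$, a 3-CNF formula can be rewritten in time $2^{\alpha\nu}\mathrm{poly}(\nu)$ as an equivalent disjunction of at most $2^{\alpha\nu}$ 3-CNF formulas on the same variables, each with $O_\alpha(\nu)$ clauses \cite{IPZ01}. It therefore contradicts randomized ETH to find the satisfying assignment of every uniquely satisfiable formula with $M$ clauses in randomized time $2^{o(M)}$.

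Suppose that a fast algorithm as in Theorem~\ref{thm:tensor} exists. We may take $\eta$ rational. Choose $\eps$ with $6\sqrt{2\eps}\le\delta/10$, and fix a prime $q\ge\max\{5,\,q_0(L,\eps),\,8/\eta^2\}$.

Given a uniquely satisfiable formula, apply Lemmas~\ref{lem:perm} and~\ref{lem:subspace}. With probability at least $2^{-o(M)}$, the resulting graph $E$ has exactly one admissible subspace. Put $s=q^{4k}$, $r=s^2$ and $n=r^c$. Let $m$ be the least perfect square allowed by Lemma~\ref{lem:compress}. Let $\mc G=\mb S\mc B$, and let $\mb z$ be the last column of $\mb S$. Both are rational, and $\mb z=\mc G[\ten X_0]$ exactly. By Theorem~\ref{thm:dense} and Lemmas~\ref{lem:tensor} and~\ref{lem:compress}, the instance meets the promise with conditional probability at least $1/2$, for large $M$.

The instance is built in time $2^{O(k)}$. We run the algorithm on it and stop at its time bound, which is
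\[
2^{O(k(\log k)^{1/3})}=2^{O(M(\log M)^{1/3-2/5})}=2^{o(M)}.
\]
If the output satisfies \eqref{eq:corr}, then $\Phi^*[\widehat{\ten X}]$ satisfies the hypothesis of Lemma~\ref{lem:round}. With probability $2^{-O(k)}$ we then obtain $\Lambda$, and from it the permutation and the assignment. One trial thus takes time $2^{o(M)}$ and succeeds with probability at least $2^{-o(M)}$. Assignments can be checked, so repeating the trial gives the contradiction.

For Theorem~\ref{thm:matrix}, place $V\times V$ inside $[n]\times[n]$ with $n=s^c$. Extend $\mc A$ by measuring each remaining entry directly. Use this operator in place of $\mc B$, and Lemma~\ref{lem:matrix} in place of Lemma~\ref{lem:tensor}. For Theorem~\ref{thm:two}, omit $\mb S$ from both arguments.
\end{proof}

\section{Conclusion}

For the classical models with a single structure, a restricted isometry guarantees an efficient decoder. We have shown that under randomized ETH this fails for two structures, and for Tucker rank at every order $K\ge3$. Table~\ref{tab:summary} collects the results.

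\begin{table}[h]
\centering
\begin{tabular}{|l|l|}
\hline
\textbf{Model on which $\mc G$ is a $\delta$-isometry}&\textbf{Recovery for small constant $\delta$}\\
\hline\hline
few nonzero rows&polynomial time \cite{EM09}\\\hline
one unfolding of low rank&polynomial time \cite{RFP10}\\\hline\hline
few nonzero rows and columns&hard (Theorem~\ref{thm:two})\\\hline
two unfoldings of low rank&hard (Theorem~\ref{thm:two})\\\hline
sparse and low-rank, $m=O(s\log n)$&hard (Theorem~\ref{thm:matrix})\\\hline
low Tucker rank, $m=O(r^K+nr)$&hard (Theorem~\ref{thm:tensor})\\\hline
\end{tabular}
\caption{\textbf{Recovery under restricted isometry.} The hardness results assume randomized ETH.}\label{tab:summary}
\end{table}

Some additional hypothesis, of the kind found in \cite{RSS17}, is therefore unavoidable in RIP guarantees for efficient tensor algorithms. A method of the generality sought in \cite{MHWG14} would have to use more about the measurements than a constant-distortion embedding of the joint model.

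Several questions remain open. Our time lower bound is only slightly superpolynomial, and we do not treat polynomially small $\delta$. Although the matrices in Theorem~\ref{thm:matrix} have rank one, the tensors in Theorem~\ref{thm:tensor} have rank $n^{1/c}$. It would be interesting to know whether the same worst-case hardness holds for tensors of bounded rank.

\appendix

\section{Proofs for Section~\ref{sec:hide}}

\paragraph{Proof of Lemma~\ref{lem:perm}.}
\begin{proof}
Let $g=\lceil(\log M)^{2/5}\rceil$. We may assume that $M$ is large enough that $g>24$. We first build a linear system whose unknowns are vectors chosen from lists, and then convert it to a permutation instance.

\emph{Groups and links.} Divide the clauses into $\lceil M/g\rceil$ groups of at most $g$ clauses. For each variable, order the groups in which it occurs, and join consecutive ones by a \emph{link} labeled with that variable. Write $e^+$ and $e^-$ for the two end groups of a link $e$. There are at most $3M$ links, and each group meets at most $6g$ of them.

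Give each link a color $\chi(e)\in[g^2]$, so that links meeting a common group have different colors and no color is used more than $\mu=\lceil6M/g^2\rceil$ times. A greedy choice works: at any stage at most $g^2/2$ colors are exhausted, and at most $12g<g^2/2$ are forbidden by neighboring links. Say that a group \emph{uses} the colors of its links.

Two distinct links \emph{conflict} if an end of one uses the color of the other. Fix a link $e$. At most $2\mu$ groups use $\chi(e)$, and they meet at most $12g\mu$ links. The ends of $e$ use at most $12g$ colors, which are carried by at most $12g\mu$ links. So $e$ conflicts with at most $24g\mu$ links. A second greedy coloring partitions the links into at most $24g\mu+1=O(M/g)$ \emph{bundles}, none of which contains a conflict.

\emph{The linear system.} Introduce an unknown row vector $Z_i\in\F^{g^2}$ for each group and each bundle. There are $k=\Theta(M/g)$ of these rows.

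The \emph{list} of a group has a vector for each assignment to its variables that satisfies its clauses. For each link $e$ meeting the group, coordinate $\chi(e)$ of this vector is the value, $0$ or $1$, of the variable labeling $e$. The other coordinates are zero. The list of a bundle $T$ consists of all vectors that vanish at the coordinates $\chi(e)$, $e\in T$. For each bundle impose
\begin{equation}\label{eq:bundle}
Z_T=\sum_{e\in T}(Z_{e^+}-Z_{e^-}).
\end{equation}
These equations have the form $\mb{CZ}=\mb0$. The matrix $\mb C$ has full row rank, because $Z_T$ occurs only in its own equation.

Let $e\in T$. No end of another link in $T$ uses $\chi(e)$. Hence coordinate $\chi(e)$ of the right side of \eqref{eq:bundle} is the difference of the values that $e^+$ and $e^-$ give to the variable labeling $e$. Therefore a solution $\mb Z$ with rows in the lists gives consistent satisfying assignments to the groups. These can be found by trying $2^{3g}$ assignments per group. Conversely, a satisfying assignment determines such a solution, and every solution arises in this way. For a uniquely satisfiable formula there is thus exactly one solution $\mb Z^\star$.

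\emph{Guessing multiplicities.} The list of a group is specified by at most $g$ clauses on $3g$ variables and a partial map from colors to variables. The list of a bundle is specified by a set of colors. So there are $2^{O(g^2\log g)}=M^{o(1)}$ distinct lists, each of size at most $q^{g^2}=M^{o(1)}$.

For each distinct list and each vector in it, guess uniformly from $\{0,\dots,k\}$ how many rows with that list take that value in $\mb Z^\star$. Abort if the totals are inconsistent with the numbers of rows. All guesses are correct with probability at least $(k+1)^{-M^{o(1)}}=2^{-o(M)}$.

\emph{Batches.} Consider one list, shared by $\kappa$ rows. Let $y_1,\dots,y_p$ be the vectors with positive guessed multiplicities, ordered so that these satisfy $c_1\ge\dots\ge c_p$. Choose a uniformly random bijection from the $\kappa$ rows to the diagram $\{(j,t)\mid1\le j\le p,\ 1\le t\le c_j\}$. A row sent to $(j,t)$ is placed in the $t$-th batch of this list, and the corresponding row of $\mb Y$ is set to $y_j$. Do this independently for each list.

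For any $\mb P$ that preserves the batches, the rows of $\mb{PY}$ lie in their lists. So any solution of the permutation instance yields a satisfying assignment. Within a batch the rows of $\mb Y$ are distinct, so at most one such $\mb P$ has $\mb{PY}=\mb Z^\star$. One exists precisely when $\mb Y$ and $\mb Z^\star$ take the same set of values on every batch.

It remains to bound the probability of this event when the multiplicities are correct. For the list above, let $n_t$ be the size of the $t$-th batch. There are $\kappa!/\prod_tn_t!$ equally likely ordered partitions into batches, and $\prod_jc_j!$ of them are good. The probability is therefore
\[
\frac{\prod_jc_j!\,\prod_tn_t!}{\kappa!}=\frac1{\kappa!}\prod_{(j,t)}jt,
\]
where the last product is over the diagram. Put $H=1+g^2\ln q$, so that $\sum_{j\le p}1/j\le H$. For any $u>0$, at most $uH$ cells have $jt\le u$. The $i$-th smallest value of $jt$ is thus at least $i/H$, and the probability is at least $H^{-\kappa}$. Over all lists it is at least $H^{-k}=2^{-O(M\log g/g)}=2^{-o(M)}$.
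\end{proof}

\paragraph{Proof of Lemma~\ref{lem:subspace}.}
\begin{proof}
Let $W$ be admissible. By \eqref{eq:E1}, $b''$ vanishes on $W^\perp$ and $a'''$ vanishes on $W$. Hence
\[
W=W'\times\F^{3k-\ell}\times\{0\},\qquad W'\subseteq\F^{2k}\times\F^{2k},\qquad\dim W'=k+\ell.
\]
By \eqref{eq:E2}, for every $(a,a')\in W'$ the vectors $(a,0)$ and $(a',0)$ are orthogonal to $W'^\perp$. They therefore lie in $W'$. It follows that $W'=W_1\times W_2$ with $W_2\subseteq W_1$, and that $W'^\perp=W_1^\perp\times W_2^\perp$.

Write $\circ$ for the coordinatewise product. Since $q\ge5$, we may polarize the forms in \eqref{eq:E3}. The quadratic forms give $\sigma\circ W_1\subseteq W_1^\perp$ and $\sigma\circ W_1^\perp\subseteq W_1$. So $W_1^\perp=\sigma\circ W_1$, $\dim W_1=k$ and $\dim W_2=\ell$.

The cubic form shows that the product of any two vectors in $W_1$ is orthogonal to $\sigma\circ W_1=W_1^\perp$. Thus $W_1$ is closed under $\circ$. Summing the equations of $J$ over all batches gives $\sigma\in W_1^\perp$, so $W_1$ contains the all-ones vector.

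A unital subalgebra of $\F^{2k}$ consists of all vectors that are constant on the parts of some partition. To see this, group together the coordinates that the algebra does not separate. The indicator of a part is then a product of elements that equal one on that part and zero on one other part.

For $W_1$, this partition has $k$ parts, and $\sigma$ sums to zero in $\F$ over each. No part is a singleton, so all parts are pairs. Since $q\ne2$, each pair has one coordinate in each half. Consequently
\[
W_1=\{(h,\mb P^Th)\mid h\in\F^k\}
\]
for a unique permutation matrix $\mb P$. The inclusion $W_1\subseteq J$ says that $\mb P$ preserves every batch. Finally, \eqref{eq:E4} gives
\[
W_2\subseteq W_1\cap J'=\{(h,\mb P^Th)\mid h\in\mathrm{row}(\mb C),\ h^T\mb{PY}=\mb0\}.
\]
The right side has dimension at most $\ell$, with equality exactly when $\mb{CPY}=\mb0$. So $\mb P$ is a solution, and $W_2=W_1\cap J'$ is determined by it.

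Conversely, given a solution $\mb P$, define $W_1$, $W_2$ and $W$ by these formulas. Then $\dim W=k+\ell+(3k-\ell)=d$ and $W_1^\perp=\sigma\circ W_1$. Equations \eqref{eq:E1}--\eqref{eq:E4} hold on $W\times W^\perp$ by substitution.

For the degrees, \eqref{eq:E1} confines $v$ to a set of size $q^{7k-\ell}$ and $\xi$ to a set of size $q^{5k+\ell}$. Both are at most $q^{7k}=s^{7/4}$.
\end{proof}

\section{Proofs for Section~\ref{sec:dense}}

\paragraph{Proof of Lemma~\ref{lem:inverse}.}
\begin{proof}
Set $\theta=\eps^2/(2L^3)$ and $\tau=\theta^3/(8L)$. Every lower bound on $q$ used below depends only on $L$ and $\eps$. For $w\in V$ and $\alpha>0$, let
\[
N(w)=\{\xi\in B\mid w\cdot\xi=0\},\qquad H_\alpha=\{w\in V\mid|N(w)|\ge\alpha s\}.
\]

\emph{Few vectors have a large neighborhood.} Let $w$ be uniform in $V$. Then $\mathbb E|N(w)|\le1+|B|/q\le(L+1)s/q$. For nonzero $\xi$ and $\xi'$, the events $w\cdot\xi=0$ and $w\cdot\xi'=0$ are independent unless $\xi$ and $\xi'$ are proportional. In that case their covariance is at most $1/q$. Each $\xi$ has $q-1$ nonzero multiples, so $\mathrm{Var}|N(w)|\le|B|\le Ls$. For large $q$, Chebyshev's inequality gives
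\begin{equation}\label{eq:heavy}
|H_\alpha|\le s^2\,\frac{Ls}{(\alpha s/2)^2}=\frac{4Ls}{\alpha^2}\qquad\text{for }\alpha\in\{\theta,\theta/2\}.
\end{equation}

\emph{There is an almost complete block.} By the Cauchy--Schwarz inequality,
\[
\sum_{v,v'\in A}|N(v)\cap N(v')|=\sum_{\xi\in B}|\{v\in A\mid v\cdot\xi=0\}|^2\ge\frac{\eps^2s^3}{L}.
\]
Call $(v,v')\in A\times A$ \emph{rich} if $|N(v)\cap N(v')|\ge\theta s$. The other pairs contribute at most $L^2\theta s^3=\eps^2s^3/(2L)$ to the sum, and each pair contributes at most $Ls$. So at least $\eps^2s^2/(2L^2)\ge\theta s^2$ pairs are rich.

Fix a rich pair. For every $\lambda\ne0$ we have $v+\lambda v'\in H_\theta$. The sets $N(v+\lambda v')\setminus N(v)$ are disjoint for different $\lambda$, since a vector in two of them would be orthogonal to $v'$ and hence to $v$. At least half of the nonzero $\lambda$ therefore satisfy
\begin{equation}\label{eq:good}
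|N(v+\lambda v')\setminus N(v)|\le\frac{2Ls}{q-1}.
\end{equation}

We have found at least $\theta s^2(q-1)/2$ triples $(v,v',\lambda)$ with $(v,v')$ rich that satisfy \eqref{eq:good}. By \eqref{eq:heavy}, the pair $(\lambda,v+\lambda v')$ takes at most $4Ls(q-1)/\theta^2$ values. Some value $(\lambda,w)$ is thus shared by at least $\tau s$ triples. These triples have distinct $v$, because $v$, $\lambda$ and $w$ determine $v'$. Let $A'\subseteq A$ be the set of these $v$, and let $B'=N(w)$. Then $|A'|\ge\tau s$ and $|B'|\ge\theta s$. Moreover, each $v\in A'$ is orthogonal to all but at most $2Ls/(q-1)$ elements of $B'$.

\emph{The block comes from a subspace.} Let $\Sigma=\{\lambda v\mid\lambda\in\F,\ v\in A'\}$, and write $\Sigma_j$ for the set of sums of $j$ elements of $\Sigma$. These sets increase with $j$ and are closed under scalar multiplication. An element of $\Sigma_5$ is orthogonal to all but at most $10Ls/(q-1)\le\theta s/2$ elements of $B'$. Hence $\Sigma_5\subseteq H_{\theta/2}$, and for large $q$,
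\[
|\Sigma_5|\le\frac{16Ls}{\theta^2}<q\tau s\le q|\Sigma|.
\]
Let $u\in\Sigma_4$. The $q$ translates $\Sigma+\lambda u$ lie in $\Sigma_5$, so two of them meet. A nonzero multiple of $u$ then lies in $\Sigma-\Sigma=\Sigma_2$, and so does $u$ itself.

Thus $\Sigma_4=\Sigma_2$, and $W=\Sigma_2$ is a subspace containing $A'$. Its size is a power of $q$ between $\tau s$ and $16Ls/\theta^2$. For large $q$ the only such power is $s$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:dense}.}
\begin{proof}
Take $\tau$ and $q_1$ from Lemma~\ref{lem:inverse} with $\eps/2$ in place of $\eps$. As long as $A\times B$ contains at least $\eps s^2/2$ orthogonal pairs, use the lemma to find a $d$-dimensional $W$, and delete $A\cap W$ from $A$. This stops after at most $L/\tau$ rounds. The remaining rows account for fewer than $\eps s^2/2$ edges.

Consider the edges of $E\setminus\Lambda$ deleted in a round with subspace $W$. A vector $\xi\notin W^\perp$ is orthogonal to exactly $s/q$ elements of $W$. So at most $Ls^2/q$ deleted edges have $\xi\notin W^\perp$.

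The other deleted edges lie in $W\times W^\perp$. If $W=W_0$, there are none. Otherwise $W$ is not admissible, and some defining polynomial of $E$ is not identically zero on the vector space $W\times W^\perp$. By the Schwartz--Zippel lemma, it vanishes on at most $3s^2/q$ of its points.

In total, the left side of \eqref{eq:sparse} is at most
\[
\frac{\eps s^2}{2}+\frac L\tau\cdot\frac{(L+3)s^2}{q},
\]
which is at most $\eps s^2$ for large $q$.
\end{proof}

\section{Proofs for Section~\ref{sec:isometry}}

\paragraph{Proof of Lemma~\ref{lem:matrix}.}
\begin{proof}
In polynomial time, symmetric Gaussian elimination writes a rational positive semidefinite matrix as $\sum_i(a_i/b_i)\mb l_i\mb l_i^T$, with positive integers $a_i,b_i$ and rational vectors $\mb l_i$. Write $a_i/b_i=a_ib_i/b_i^2$ and expand $a_ib_i$ in binary. Each power of two is a square or a sum of two equal squares. This gives a rational factor $\mb R$ of polynomial size.

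Let $\mb D=\mc A^*\mc A-\mb I=s^{-2}\mb1_E\mb1_E^T-\mb{\Pi F\Pi}$. By \eqref{eq:F},
\[
\mb D(x,x')=\begin{cases}\dfrac{q}{(q-1)s^2}&\text{if }x,x'\in E\text{ and }[x,x']\ne0,\\[2mm]0&\text{otherwise.}\end{cases}
\]
So $\mb D$ is supported on $E\times E$, vanishes on $\Lambda\times\Lambda$, and has entries at most $2/s^2$. Put $\alpha=s^{-1}\sum_{x\in\Lambda}|\mb X(x)|$. Then
\[
|\ip{\mb X}{\mb{DX}}|\le2\big(2\alpha\beta(\mb X)+\beta(\mb X)^2\big).
\]
Since $|\Lambda|=s^2$, we have $\alpha\le\|\mb X\|_F$. This proves \eqref{eq:defect}.

If $\mb X$ is supported on $Ls$ rows and $Ls$ columns, then \eqref{eq:sparse} and the Cauchy--Schwarz inequality give $\beta(\mb X)\le\sqrt\eps\,\|\mb X\|_F$. The last claim follows.
\end{proof}

\paragraph{Proof of Lemma~\ref{lem:tensor}.}
\begin{proof}
Put $E'=E\setminus\Lambda$. On the space of $s\times s$ matrices with the Frobenius norm, define
\[
\mc K_x[\mb Q]=\mb U_x\mb Q\mb U_x^T-\frac{\tr\mb Q}{s}\,\mb I.
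\]
This is the projection onto traceless matrices followed by an isometry, so $\|\mc K_x\|\le1$. Also $\mathbb E\,\mc K_x=0$: the random signs remove the off-diagonal entries of $\mb Q$, and the random permutation averages the diagonal. Let
\[
\mc K=\sum_{x=(v,\xi)\in E'}\mb e_v\mb e_\xi^T\otimes\mc K_x,
\]
an operator on a space of dimension $s^4$.

We apply the matrix Bernstein inequality \cite[Theorem~1.6]{Tro12}. For independent centered $N\times N$ matrices $\mb Z_i$ of norm at most one, it states that
\[
\mathbb P\Big[\big\|\textstyle\sum_i\mb Z_i\big\|\ge t\Big]\le2N\exp\Big(-\dfrac{t^2/2}{\Delta+t/3}\Big),
\]
whenever $\Delta$ bounds both $\|\sum_i\mathbb E\mb Z_i\mb Z_i^T\|$ and $\|\sum_i\mathbb E\mb Z_i^T\mb Z_i\|$. For $\mc K$ these two matrices are block diagonal, with norm at most the maximum degree. So we may take $\Delta=s^{7/4}$. With probability tending to one,
\begin{equation}\label{eq:K}
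\|\mc K\|\le s^{15/16}.
\end{equation}
The rest of the argument is deterministic.

Let $\ten Z$ belong to \eqref{eq:twomodel}, and put $\mb X=\Phi^*[\ten Z]$. Restrict $\ten Z$ to the three-way subtensor used by $\Phi$, which does not increase its norm or the ranks of its first two unfoldings. Call its slices $\mb Z_x$. Let $\mb P$ and $\mb Q$ be the orthogonal projections onto the column spaces of those two unfoldings. Both have rank at most $Ls^2$, and $\mb Z_x=\mb P\mb Z_x\mb Q$ for every $x$. Therefore
\[
|\mb X(x)|=|\ip{\mb\phi_x}{\mb Z_x}|\le\|\mb P\mb\phi_x\mb Q\|_F\,\|\mb Z_x\|_F.
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:beta}
\beta(\mb X)^2\le\frac{\|\ten Z\|_F^2}{s^2}\sum_{x\in E'}\|\mb P\mb\phi_x\mb Q\|_F^2.
\end{equation}

Let $\mb P_v$ and $\mb Q_\xi$ be the $s\times s$ diagonal blocks of $\mb P$ and $\mb Q$. Set $p_v=\tr\mb P_v/s$ and $p'_\xi=\tr\mb Q_\xi/s$. For $x=(v,\xi)$,
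\begin{equation}\label{eq:split}
\|\mb P\mb\phi_x\mb Q\|_F^2=\frac1s\ip{\mb P_v}{\mb U_x\mb Q_\xi\mb U_x^T}=p_vp'_\xi+\frac1s\ip{\mb P_v}{\mc K_x[\mb Q_\xi]}.
\end{equation}
The vectors $p$ and $p'$ lie in the polytope $\{u\in[0,1]^V\mid\sum_vu_v\le Ls\}$. Its vertices are the indicators of sets of size at most $Ls$. A bilinear form attains its maximum at a pair of vertices, so \eqref{eq:sparse} yields $\sum_{E'}p_vp'_\xi\le\eps s^2$.

For the second term of \eqref{eq:split}, note that $\sum_v\|\mb P_v\|_F^2\le\|\mb P\|_F^2\le Ls^2$, and likewise for $\mb Q$. By \eqref{eq:K}, its sum over $E'$ is at most
\[
s^{-1}\cdot s^{15/16}\cdot Ls^2\le\eps s^2
\]
for large $s$. Now \eqref{eq:beta} gives $\beta(\mb X)\le\sqrt{2\eps}\,\|\ten Z\|_F$.

Finally, $\Phi\Phi^*$ is an orthogonal projection, so
\[
\|\mc B[\ten Z]\|_2^2-\|\ten Z\|_F^2=\|\mc A[\mb X]\|_2^2-\|\mb X\|_F^2.
\]
The lemma follows from \eqref{eq:defect} and $\|\mb X\|_F\le\|\ten Z\|_F$.
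\end{proof}

\paragraph{Proof of Lemma~\ref{lem:compress}.}
\begin{proof}
The difference of two elements of $\mf M$ is a sum of at most $\kappa$ mutually orthogonal elements of $\mf M$. For tensors we may take $\kappa=2^K$, by splitting each orthonormal Tucker factor of the difference into two sets of columns. For sparse low-rank matrices we may take $\kappa=8$, by splitting the support into four blocks and the singular value decomposition of each block into two parts.

Let $\gamma=\delta/(16\sqrt\kappa)$. The unit sphere of $\mf T_\rho$ contains a $\gamma$-net of size at most $(3(K+1)/\gamma)^{\rho^K+Kn\rho}$; see \cite{RSS17}, or Lemma~3 in the arXiv version of \cite{MHWG14}. For $\mf S_{Ls,L}$, apply this with $K=2$, length $Ls$ and rank $L$ on each of at most $n^{2Ls}$ supports. In both cases we obtain a $\gamma$-net $\mf N$ of the unit sphere of $\mf M$ with $\log|\mf N|=O_{K,L,\delta}(D)$.

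For a fixed vector $\mb y$ and $t\in(0,1)$, the event $\big|\|\mb{Sy}\|_2^2-\|\mb y\|_2^2\big|>t\|\mb y\|_2^2$ has probability at most $2e^{-mt^2/12}$ \cite{Ach03}. Take $t=\delta/50$ and a union bound. With probability at least $9/10$,
\[
\big|\,\|\mb S\mc H[\ten X']\|_2-1\,\big|\le\delta/8\qquad\text{for all }\ten X'\in\mf N.
\]
Let $b$ be the supremum of $\|\mb S\mc H[\ten X]\|_2$ over unit vectors $\ten X\in\mf M$. If $\ten X'\in\mf N$ is within $\gamma$ of such an $\ten X$, the orthogonal splitting gives $\|\mb S\mc H[\ten X-\ten X']\|_2\le b\sqrt\kappa\,\gamma=b\delta/16$. Hence $b\le1+\delta/8+b\delta/16$, and so $b\le2$. It follows that $\|\mb S\mc H[\ten X]\|_2$ is within $\delta/4$ of one for every unit $\ten X\in\mf M$. Squaring completes the proof.
\end{proof}

\paragraph{Proof of Lemma~\ref{lem:round}.}
\begin{proof}
Scale $\widehat{\mb X}$ to have Frobenius norm $s$, so that $\sum_{x\in\Lambda}\widehat{\mb X}(x)\ge\eta s^2$. Let
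\[
T=\{x\in V\times V\mid\widehat{\mb X}(x)\ge\eta/2\}.
\]
Membership in $T$ can be tested in rational arithmetic by comparing signs and squares. Clearly $|T|\le4s^2/\eta^2$. Also
\[
\frac{\eta s^2}{2}\le\sum_{x\in T\cap\Lambda}\widehat{\mb X}(x)\le s\,|T\cap\Lambda|^{1/2},
\]
so $|T\cap\Lambda|\ge\eta^2s^2/4$.

Draw $2d$ independent uniform points of $T$. A proper subspace of $\Lambda$ has at most $s^2/q\le\eta^2s^2/8$ elements. Given that the earlier points lie in $\Lambda$, the next one therefore lies in $\Lambda$ and outside their span with probability at least $(\eta^2/8)/(4/\eta^2)=\eta^4/32$. Since $\dim\Lambda=2d$, the points form a basis with the stated probability.
\end{proof}

\end{document}
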